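\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wf}{\mathrm{wf}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Water-Filling Solicitation Is Near-Optimal\\ for Every Assortment Size in Agentic Purchasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the solicit-then-suggest model of Cao and Hu, a shopping agent asks $m$ noisy questions about a Gaussian ideal point in $\R^d$ and then offers $k$ products. Their analysis gives separate loss rates for questions and for products. It also shows that water-filling, the optimal questioning policy for one product, is within a factor $\alpha k^{2/d}$ of optimal for $k$ products, where $\alpha\ge1$ measures posterior anisotropy. This factor is unbounded. We replace it by $\min\{\sqrt3\pi/2,\ 1+C/\deff\}$ for every Gaussian prior and all $m$ and $k$. Here $C$ is an absolute constant, and the effective dimension $\deff$ equals $d$ once solicitation has equalized the posterior variances. The order $1/\deff$ is best possible. The guarantee comes from an explicit formula for the jointly optimal loss, with relative error $O(1/\deff)$ uniformly in all parameters. The formula determines, up to an absolute constant factor, how many products are needed to reach any loss target after any number of questions. When equalization is feasible, the optimal policy departs substantially from water-filling in only a bounded number of directions. For smooth, strongly log-concave priors, the guarantee holds against all adaptive policies with an additional factor that tends to one as the conversation grows.
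\end{abstract}

\section{Introduction}

A conversational shopping agent has two ways to deal with what it does not know about a customer. It can ask another question, or it can display another product and let the customer choose. The two decisions are coupled. An agent that plans to show a light laptop next to a powerful one has less reason to ask about weight. If this coupling were strong, a platform would need a different questioning strategy for each size of display, and each would require solving a nonconvex design problem.

\citet{CH} formalize this setting as the \emph{solicit-then-suggest} model. They show that the loss decays like $1/m$ with $m$ questions and one product, and like $k^{-2/d}$ with $k$ products and no questions (their Proposition~7). For one product, the optimal questions follow a water-filling rule. For $k$ products, they prove that the same rule is within a factor $\alpha k^{2/d}$ of optimal, where $\alpha$ is the ratio of the arithmetic to the geometric mean of the posterior variances (their Proposition~6). Both $\alpha$ and $k^{2/d}$ can be arbitrarily large. These results leave open what the two instruments achieve together, and whether coordinating them can be worth a large factor. We answer both questions.

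{\bf Model.}
We keep the model unchanged. The customer's ideal point has a Gaussian prior, each question returns a noisy linear measurement of it, and the loss is half the squared distance to the nearest product offered. We compare the optimal expected loss $L^*(m,k)$ with the loss $L^\wf(m,k)$ of water-filling followed by the best assortment.

{\bf Results.}
Our main result, Theorem~\ref{thm:main}, states that
\[
\frac{L^\wf(m,k)}{L^*(m,k)}\le \min\Bigl\{\frac{\sqrt3\,\pi}{2},\ 1+\frac{C}{\deff}\Bigr\}
\]
for all parameter values. The first term is less than $2.73$, and an explicit grid of products already achieves it. The second term has the optimal order. A gap of order $1/d$ was previously known for fixed $k$ in the equalized regime; here it holds even if $k$ grows exponentially in $d$ or faster.

We obtain the guarantee by computing both losses. Let $\lambda_1,\dots,\lambda_d$ be the posterior variances under water-filling, and choose $\tau\le\max_i\lambda_i$ so that $\prod_i\max\{1,\lambda_i/\tau\}=k^2$. Then $2L^*$ and $2L^\wf$ both equal
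\[
\sum_i\min\{\lambda_i,\tau\}+\tau\log\Bigl(1+\sum_i(1-\tau/\lambda_i)^+\Bigr)+O(\tau).
\]
The first term is Shannon's distortion-rate function. The second is a cost of using a single finite assortment. The main difficulty is to show that \emph{every} questioning policy pays this second cost; a comparison with Shannon's bound alone would lose a logarithmic factor in the gap.

Three consequences follow. Selective focus, the practice of asking less about directions that the assortment will hedge, is bounded uniformly in $k$ and $d$ in the equalized regime (Proposition~\ref{prop:focus}). The number of products that a loss target requires after $m$ questions is determined up to an absolute constant factor (Theorem~\ref{thm:subst}). Finally, water-filling remains near-optimal for a class of non-Gaussian priors, even against adaptive questioning (Proposition~\ref{prop:general}). All proofs are in the Appendix.

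\section{Literature Review}

Three lines of research bear on our results.

{\bf AI-assisted purchasing.}
The closest work is \citet{CH}. Besides the results above, they solve the case $k=2$ with an isotropic prior (their Lemma~3). That solution supplies our tightness example. \citet{DJK} study one-shot communication followed by sampled recommendations on a high-dimensional sphere, and optimize message precision and list size through large deviations. Our bounds concern optimized assortments and multi-round questioning, and hold in every dimension and for every prior covariance.

{\bf Experimental design and majorization.}
Choosing $m$ unit queries is a frame completion problem. \citet{MRS} show that the rank-constrained water-filling spectrum is minimal in the majorization order, and \citet{FMP} treat general prescribed norms. Lemma~\ref{lem:convex} below is their result in our notation. It makes water-filling optimal for every convex spectral function of the precision matrix. The $k$-product loss is not such a function, as the case $k=2$ shows. Our contribution is a lower bound on that loss which respects majorization and is accurate to $O(\tau)$.

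{\bf Quantization and lossy compression.}
For a fixed covariance, classical theory gives the quantization error as $k\to\infty$; the constant $\sqrt3\pi/2$ is the scalar limit of \citet{PD} (see \citealp{GL}). Our grid construction combines their companding rule with the product quantizers used by \citet{LP}, and adds a rounding step that preserves the constant. For i.i.d.\ finite-alphabet sources at a fixed rate, the logarithmic correction to Shannon's bound is due to \citet{ZYW}. \citet{KV} and \citet{GW} give finite-blocklength bounds, including for Gaussian sources. From this literature we borrow random coding with exponential tilting, the dual form of the rate-distortion function \citep{Cs}, and the use of anti-concentration to gain a square-root factor \citep[Lemma~47]{PPV}. We need estimates that are uniform in the spectrum and in $k$, because the agent chooses the spectrum. Recently, \citet{LPI} proposed an empirically calibrated formula for anisotropic Gaussian quantization, and \citet{GouLong} determined the optimal three-point quantizer of the standard Gaussian. Neither considers the design of measurements.

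\section{Model}

We recall the model of \citet{CH}. Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. The letter $C$ denotes a positive absolute constant whose value may change between occurrences, and $O(\cdot)$ hides only such constants. We write $c_*=\sqrt3\pi/2$.

{\bf Preferences and solicitation.}
The ideal point is $\theta\sim\cN(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. In round $j\le m$, the agent picks a unit vector $y_j$, possibly using earlier answers, and observes $\theta^\top y_j$ plus independent $\cN(0,\sigma^2)$ noise, where $\sigma>0$. Given the history, the posterior is Gaussian with covariance
\begin{equation}\label{eq:post}
\Sigma_m=\Bigl(\Sigma_0^{-1}+\sigma^{-2}\sum_{j=1}^m y_jy_j^\top\Bigr)^{-1}.
\end{equation}
Let $\cF_m$ be the compact set of all such matrices. They share the total precision
\[
\tr(\Sigma_m^{-1})=B_m:=\tr(\Sigma_0^{-1})+m/\sigma^2 .
\]

{\bf Agent's decision problem.}
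The agent then offers $x_1,\dots,x_k\in\R^d$ and incurs the loss $\frac12\min_j\|\theta-x_j\|^2$. Define
\[
D_k(\Sigma)=\min_{x_1,\dots,x_k}\E\min_{j\le k}\|X-x_j\|^2,\qquad X\sim\cN(0,\Sigma).
\]
After any history, the best conditional loss is $\frac12D_k(\Sigma_m)$. Hence the optimal loss over all policies, including adaptive and randomized ones, is
\[
L^*(m,k)=\tfrac12\min_{\Sigma\in\cF_m}D_k(\Sigma).
\]

{\bf Rank-capped water-filling.}
Let $p_1\le\dots\le p_d$ be the eigenvalues of $\Sigma_0^{-1}$. For $m\ge1$, put $h=\min\{m,d\}$ and let $\nu$ solve $\sum_{i\le h}(\nu-p_i)^+=m/\sigma^2$. The water-filling posterior $\Sigma_m^\wf$ has the eigenvectors of $\Sigma_0$ and the precisions
\[
q_i=\max\{p_i,\nu\}\quad(i\le h),\qquad q_i=p_i\quad(i>h).
\]
It belongs to $\cF_m$ because, by the Schur--Horn theorem, a positive semidefinite matrix with trace $m$ and rank at most $m$ is a sum of $m$ rank-one orthogonal projections. Set $\Sigma_0^\wf=\Sigma_0$ and $L^\wf(m,k)=\frac12D_k(\Sigma_m^\wf)$. We call $m$ \emph{equalizing} if $\Sigma_m^\wf=(d/B_m)I$. This holds whenever $m\ge\max\{d,\ \sigma^2(dp_d-\sum_ip_i)\}$.

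\section{Analysis}

We first bound the assortment loss for a given posterior. We then optimize the questions, and finally trade questions against products.

\subsection{Optimal Assortment}

For $\Sigma\succ0$ with eigenvalues $\lambda_i$ and a level $t>0$, define
\[
F(t)=\sum_i\min\{\lambda_i,t\},\qquad
R(t)=\frac12\sum_i\log^+\frac{\lambda_i}{t},\qquad
v(t)=\sum_i\Bigl(1-\frac{t}{\lambda_i}\Bigr)^+ .
\]
These describe an idealized assortment that cuts every variance above $t$ down to $t$. It uses $e^{R(t)}$ products and leaves the distortion $F(t)$. The quantity $v(t)$ counts the hedged directions, each weighted by the fraction of variance removed. The \emph{hedging level} for $k$ products is the unique $\tau\in(0,\lambda_{\max}]$ with $R(\tau)=\log k$.

\begin{proposition}[{\sc Achievable Distortion}]\label{prop:upper}
For every $\Sigma\succ0$ and $k\ge1$:
\begin{enumerate}
\item[(i)] {\bf Grid assortment.} A Cartesian grid in the eigenbasis of $\Sigma$, with at most $k$ points, has distortion at most $c_*F(\tau)$.
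\item[(ii)] {\bf Second-order bound.} $D_k(\Sigma)\le F(\tau)+\tau\log(1+v(\tau))+C\tau$.
\end{enumerate}
\end{proposition}

The assortment behind part~(ii) has two halves. One is drawn at random and serves typical customers. The other is a grid that protects the remaining customers, whose loss could otherwise dominate when a few variances are very large.

For the converse we must compare posteriors with different hedging levels. We therefore prove a bound that holds at every level.

\begin{proposition}[{\sc Distortion Lower Bound}]\label{prop:lower}
For every $\Sigma\succ0$, $k\ge1$ and $t>0$, with $N(t)=v(t)+2\log k-2R(t)$,
\begin{equation}\label{eq:lower}
\frac{D_k(\Sigma)}{t}\ \ge\ \frac{F(t)}{t}+v(t)-N(t)+\Bigl(\log\bigl(1+N(t)^+\bigr)-C\Bigr)^+ .
\end{equation}
\end{proposition}

Without its last term, \eqref{eq:lower} is Shannon's bound. At $t=\tau$ we have $N(\tau)=v(\tau)$, so \eqref{eq:lower} matches Proposition~\ref{prop:upper}(ii) up to $O(\tau)$.

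\subsection{Optimal Solicitation Policy}

The right side of \eqref{eq:lower} depends on $\Sigma$ only through two spectral sums:
\begin{equation}\label{eq:sums}
\frac{F(t)}t+v(t)=\tr\chi(t\Sigma^{-1}),\qquad N(t)=2\log k-\tr\kappa(t\Sigma^{-1}),
\end{equation}
where
\[
\chi(x)=\begin{cases}2-x,&x\le1,\\ 1/x,&x>1,\end{cases}
\qquad
\kappa(x)=\begin{cases}x-1-\log x,&x\le1,\\ 0,&x>1.\end{cases}
\]
Both functions are convex and differentiable, and the bound is nondecreasing in both sums. The following known fact shows that one policy minimizes the two sums simultaneously.

\begin{lemma}[{\sc Convex Order}; \citealp{MRS}]\label{lem:convex}
Every $\Sigma\in\cF_m$ satisfies
\begin{equation}\label{eq:order}
\tr f(\Sigma^{-1})\ge\tr f\bigl((\Sigma_m^\wf)^{-1}\bigr)
\quad\text{for all convex differentiable }f:(0,\infty)\to\R .
\end{equation}
\end{lemma}

\begin{theorem}[{\sc Joint Loss and Water-Filling Guarantee}]\label{thm:main}
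Let $d\ge1$, $m\ge0$, $k\ge1$, $\sigma>0$ and $\Sigma_0\succ0$ be arbitrary. Evaluate $\tau$, $F=F(\tau)$ and $v=v(\tau)$ at $\Sigma_m^\wf$, and put $\deff=F/\tau$.
\begin{enumerate}
\item[(i)] {\bf First-order loss.} $F\le 2L^*(m,k)\le2L^\wf(m,k)\le c_*F$.
\item[(ii)] {\bf Second-order loss.} Both $L=L^*(m,k)$ and $L=L^\wf(m,k)$ satisfy
\[
\bigl|\,2L-F-\tau\log(1+v)\,\bigr|\le C\tau .
\]
\item[(iii)] {\bf Approximation guarantee.}
\[
\frac{L^\wf(m,k)}{L^*(m,k)}\le\rho:=\min\Bigl\{\frac{\sqrt3\,\pi}2,\ 1+\frac C{\deff}\Bigr\}.
\]
\item[(iv)] {\bf Tightness.} The constants $1$ and $c_*$ in {\rm(i)} cannot be improved. For every $d\ge2$ there is an instance with $\deff=d$ and $L^\wf/L^*\ge1+0.07/d$.
\end{enumerate}
\end{theorem}

Since $\tau$ is the distortion left in one hedged direction, part~(ii) says that tailoring the questions to the assortment saves at most the loss of a bounded number of directions. The effective dimension
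\[
\deff=\sum_i\min\{\lambda_i/\tau,1\}\ \ge\ \tr(\Sigma_m^\wf)/\lambda_{\max}(\Sigma_m^\wf)
\]
counts the directions over which the total loss is spread. It equals $d$ for equalizing $m$. For $m\ge d$, it is at least the number of directions that water-filling queries. It cannot be replaced by $d$ in general: appending features of negligible prior variance to the two-dimensional instance in~(iv) keeps the ratio above $1.06$ in any dimension.

Part~(i) also contains the earlier guarantee. Indeed, $2L^\wf\le\tr\Sigma_m^\wf$, and the AM--GM inequality gives $F\ge d(\det\Sigma_m^\wf)^{1/d}k^{-2/d}$, so the ratio is at most $\alpha k^{2/d}$.

\begin{example}[{\sc Several Variants of Each Feature}]
Let $m$ be equalizing, and let the agent offer $k=j^d$ products, enough for $j$ variants of each feature. The bound of \citet{CH} is $j^2$ in every dimension. With two features and sixteen products, it permits water-filling to lose sixteen times the optimum. Theorem~\ref{thm:main} bounds the ratio by $2.73$ for all $j$ and $d$, and shows that it tends to one as $d$ grows, uniformly in $j$.\qed
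\end{example}

The theorem is precise enough to constrain the optimal policy itself. For two products and an isotropic prior, \citet{CH} find that in a long conversation the agent leaves one variance about $1.66$ times larger than the others. One might expect larger assortments to call for ever stronger imbalances, in ever more directions. The next result rules this out.

\begin{proposition}[{\sc Bounded Selective Focus}]\label{prop:focus}
Let $m$ be equalizing, and let $\Sigma\in\cF_m$ be optimal for $k$ products. Write the eigenvalues of $\Sigma^{-1}$ as $u_iB_m/d$, so that water-filling has $u_i=1$ for all $i$. Then
\[
\sum_{i=1}^d(u_i-1-\log u_i)\le C .
\]
In particular, $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le C$, and for each $\eta>0$ at most $C/\eta^2$ directions have $|u_i-1|\ge\eta$.
\end{proposition}

\subsection{Solicitation and Assortment Interplay}

Let $k^*(m,\varepsilon)$ be the smallest $k$ with $L^*(m,k)\le\varepsilon$, and define $k^\wf(m,\varepsilon)$ in the same way from $L^\wf$. Both equal one if $2\varepsilon\ge\tr\Sigma_m^\wf$.

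\begin{theorem}[{\sc Exchange Between Questions and Products}]\label{thm:subst}
For all $d$, $m$, $\sigma$ and $\Sigma_0$:
\begin{enumerate}
\item[(i)] {\bf Required breadth.} Let $0<2\varepsilon<\tr\Sigma_m^\wf$. Evaluate $F,R,v$ at $\Sigma_m^\wf$, let $t$ solve $F(t)=2\varepsilon$, and put $K=e^{R(t)}\sqrt{1+v(t)}$. Then
\[
K/C\le k^*(m,\varepsilon)\le k^\wf(m,\varepsilon)\le CK .
\]
\item[(ii)] {\bf Closed forms.} If $m$ is equalizing, then
\begin{align*}
K&=\Bigl(\frac{d^2}{2\varepsilon B_m}\Bigr)^{d/2}\sqrt{1+d-\frac{2\varepsilon B_m}{d}},\\
L^*(m,k)&=\frac{d^2k^{-2/d}}{2B_m}\left(1+\frac{\log\bigl(1+d(1-k^{-2/d})\bigr)+O(1)}{d}\right).
\end{align*}
\end{enumerate}
\end{theorem}

Proposition~7 of \citet{CH} bounds $k^*$ from below when $m=0$. Part~(i) is two-sided and covers every $m$. A constant-factor estimate of the loss would determine $k^*$ only within a factor exponential in $d$, so the second-order term is essential here. Part~(ii) shows that the two known rates multiply: to leading order, the loss depends on the instruments through $B_mk^{2/d}$. In high dimension, doubling the assortment is therefore worth roughly a fraction $(2\log2)/d$ of additional precision.

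\section{Beyond Gaussian Priors}

With a non-Gaussian prior, the shape of the posterior depends on the answers, and adaptive questioning may help. The conservative benchmark of \citet{CH} covers one product and nonadaptive questions under a moment assumption. Under a curvature assumption, we can treat every $k$ and compare with adaptive policies.

Let the prior have density proportional to $e^{-U}$, where $U$ is twice continuously differentiable on $\R^d$ and
\begin{equation}\label{eq:curv}
\Sigma_0^{-1}\preceq\nabla^2U\preceq\beta\,\Sigma_0^{-1}
\end{equation}
for some $\beta\ge1$ and a reference matrix $\Sigma_0\succ0$. Let $L_U^*$ be the optimal loss over all adaptive policies. Let $L_U^\wf$ be the loss from asking the water-filling questions for $\Sigma_0$ and then offering the best assortment. The quantities $L^*$, $L^\wf$ and $\rho$ still refer to the Gaussian model.

\begin{proposition}[{\sc Strongly Log-Concave Priors}]\label{prop:general}
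Under \eqref{eq:curv}, for all $m$ and $k$:
\begin{enumerate}
\item[(i)] {\bf Two-sided benchmark.} $L^*/\beta\le L_U^*\le L_U^\wf\le L^\wf$. Hence $L_U^\wf\le\beta\rho L_U^*$.
\item[(ii)] {\bf Long conversations.} If $m$ is equalizing, then $L_U^\wf\le\beta_m\rho L_U^*$, where
\[
\beta_m=1+(\beta-1)\tr(\Sigma_0^{-1})/B_m .
\]
\end{enumerate}
\end{proposition}

The factor $\beta_m$ tends to one at rate $1/m$ and does not depend on $k$. Thus, in a long conversation about many features, a fixed list of questions is nearly optimal for all assortment sizes at once.

\section{Conclusion}

In the solicit-then-suggest model, the questions can be chosen without knowing how many products will be shown. Doing so costs at most a factor $2.73$, and at most a fraction $O(1/\deff)$ of the optimal loss.

Two quantitative questions remain open. First, although $c_*$ is sharp for the loss formula, we have not determined the worst-case approximation ratio of water-filling. It lies between $1.06$ and $c_*$, and we know of no instance worse than $d=k=2$. Second, we have not computed the constant $C$, and our proof would give a large value. In low dimension, the explicit bounds of Theorem~\ref{thm:main}(i) are the ones to use.

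\appendix
\section{Proofs}

\subsection{Preliminaries}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\delta_j$ be the optimal $j$-point distortion of $G\sim\cN(0,1)$. We use the following published results.

\begin{enumerate}
\item[(F1)] \citep[Theorem~6.2]{GL} We have $j^2\delta_j\to c_*$. For every $j\ge1$ there is a $j$-point set $S\subset\R$ with $\E\,\mathrm{dist}(G,S)^4\le Cj^{-4}$.
\item[(F2)] \citep{Boyd} The Mills ratio $M=(1-\Phi)/\phi$ satisfies
$1/M(a)\le\bigl((\pi-1)a+\sqrt{a^2+2\pi}\bigr)/\pi$ for $a\ge0$.
\item[(F3)] \citep{Petrov} Any real random variable $S$ satisfies Esseen's inequality
$\sup_s\Prob(s\le S\le s+1)\le C\int_{-1}^1|\E e^{\mathrm{i}uS}|\,du$.
If $S=\sum_i\xi_i$ has independent centered summands, then the distribution function of $S/\sqrt{\Var S}$ is uniformly within $C\sum_i\E|\xi_i|^3/(\Var S)^{3/2}$ of $\Phi$ (Berry--Esseen), and $\|S\|_{L^8}^2\le C\sum_i\|\xi_i\|_{L^8}^2$ (by Rosenthal's inequality).
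\item[(F4)] (Lidskii; \citealp[Section~III.4]{Bhatia}) For symmetric $A$ and $B$, the spectrum of $A+B$ majorizes the sum of the increasingly ordered spectrum of $A$ and the decreasingly ordered spectrum of $B$.
\item[(F5)] (\citealp{CP}, Theorem~5 of the first arXiv version, with equal matrices) Let $e^{-U_1}$ and $e^{-U_2}$ be probability densities on $\R^d$ with twice continuously differentiable potentials and finite second moments. If $\nabla^2U_1\preceq A\preceq\nabla^2U_2$ for a fixed $A\succ0$, then a $1$-Lipschitz map pushes the first law to the second. This extends Caffarelli's contraction theorem.
\end{enumerate}

We also record how $F,R,v$ vary with the level. Put $n(t)=\#\{i:\lambda_i>t\}$. Away from the eigenvalues, $F'(t)=n(t)$, $R'(t)=-n(t)/(2t)$ and $0\le-v'(t)\le n(t)/t$. Moreover $v(t)\le n(t)$. Hence, for $t\le t'$ and $\Delta=R(t)-R(t')$,
\begin{equation}\label{eq:levels}
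\begin{gathered}
2t\Delta\le F(t')-F(t)\le2t'\Delta,\qquad 0\le v(t)-v(t')\le2\Delta,\\
(t'-t)\,v(t')\le F(t')-F(t).
\end{gathered}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}(i)}

We need a scalar companding estimate with enough slack to absorb integer rounding.

\begin{lemma}\label{lem:scalar}
For all $j\ge1$, $\ \delta_j\le\bar\delta_j:=2c_*/\bigl(j^2+(j+1)^2\bigr)$.
\end{lemma}

\begin{proof}
For $j=1$ this says $1\le2c_*/5$, which holds. Let $j\ge2$ and $\omega=\phi^{1/3}$. Call $\int_I\omega$ the \emph{weight} of an interval $I$, and $\min_y\int_I(x-y)^2\phi(x)\,dx$ its \emph{cost}. The weight $\Omega$ of $\R$ satisfies $\Omega^3/12=c_*$.

\emph{Step 1: a bounded interval of weight $\ell$ costs at most $\ell^3/12$.}
Let $x_0$ bisect its weight, and use the coordinate $u=\int_{x_0}^x\omega\in[-\ell/2,\ell/2]$. The function $w(u)=\omega(x(u))$ has derivative $-x(u)/3$, so it is concave. Bounding $w$ below by its chord between $0$ and $u$ gives
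\[
w(u)\,|x(u)-x_0|=w(u)\Bigl|\int_0^u\frac{ds}{w(s)}\Bigr|\le|u|\,H\Bigl(\frac{w(u)}{w(0)}\Bigr),
\qquad H(r)=\frac{r\log r}{r-1},
\]
where $H(1)=1$ and $H$ is increasing.

We claim that $H(1+z)^2+H(1-z)^2\le2$ for $|z|<1$. Put $g(z)=z^2\bigl(H(1+z)^2+H(1-z)^2-2\bigr)$. Then $g(0)=g'(0)=0$ and
\[
g''(z)=6\log(1-z^2)+2\log^2(1+z)+2\log^2(1-z)
=\sum_{n\ge1}\Bigl(4\sum_{i=1}^{2n-1}\frac1i-6\Bigr)\frac{z^{2n}}n .
\]
All coefficients after the first are positive, so $g(z)/z^4$ increases on $(0,1)$. Its limit at $1$ is $4\log^22-2<0$, which proves the claim.

Since $w(u)+w(-u)\le2w(0)$, pairing $u$ with $-u$ bounds the cost by
\[
\int_{-\ell/2}^{\ell/2}w(u)^2(x(u)-x_0)^2\,du\le\int_0^{\ell/2}2u^2\,du=\ell^3/12 .
\]

\emph{Step 2: for $a\ge0$, the cost $T(a)$ and weight $\ell(a)$ of $[a,\infty)$ satisfy $T\le\frac4{81}\ell^3$.}
The centroid of this interval is $1/M(a)$, and $\ell(a)=\sqrt3\,\omega(a)M(a/\sqrt3)$. Therefore
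\[
-T'(a)=\phi(a)\bigl(1/M(a)-a\bigr)^2,\qquad -(\ell^3)'(a)=9\phi(a)M(a/\sqrt3)^2 .
\]
Applying (F2) twice and using $(\pi-1)/\sqrt3<1.24$, we get
\[
0\le\frac{1/M(a)-a}{M(a/\sqrt3)}\le\frac2\pi\cdot\frac{1.24a+\sqrt{a^2/3+2\pi}}{a+\sqrt{a^2+2\pi}}\le\frac23 .
\]
The last step holds because Cauchy--Schwarz gives $0.24a+\sqrt{a^2/3+2\pi}\le\sqrt{1.0864}\,\sqrt{a^2+2\pi}$, and $\sqrt{1.0864}<\pi/3$. Thus $-T'\le-\frac4{81}(\ell^3)'$. Integrate from $a$ to $\infty$.

\emph{Step 3.}
Let $b=3\sqrt3/4$ and $\ell=\Omega/(j-2+2b)$. Partition $\R$ into two tails of weight $b\ell$ and $j-2$ bounded intervals of weight $\ell$. Each tail costs at most $\frac4{81}b^3\ell^3=b\ell^3/12$. Hence $\delta_j\le c_*/(j-2+2b)^2$. Finally, $2b-2>0.59$ and $(j+0.59)^2\ge j^2+j+\frac12$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $n\ge2$ and let $s_1,\dots,s_n\ge1$ be real. There are positive integers $j_i$ with $\prod_ij_i\le\prod_is_i$ and $\sum_is_i^2\bar\delta_{j_i}\le nc_*$.
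\end{lemma}

\begin{proof}
It suffices to treat $n=2$ and $n=3$, since larger sets split into pairs and at most one triple. Note that $(j+1)^2\bar\delta_j$ decreases in $j$.

For $n=2$, assume $s_1\ge s_2$. Put $j_2=l=\lfloor s_2\rfloor$, $r=s_2/l\in[1,1+1/l]$ and $j_1=\lfloor rs_1\rfloor\ge l$. Then $j_1j_2\le s_1s_2$ and $s_1\le(j_1+1)/r$, so
\[
s_1^2\bar\delta_{j_1}+s_2^2\bar\delta_l\le\bar\delta_l\bigl((l+1)^2r^{-2}+l^2r^2\bigr).
\]
The right side is convex in $r$ and equals $2c_*$ at both endpoints.

For $n=3$, put $j_3=l=\lfloor s_3\rfloor$ and $r=s_3/l$, and apply the case $n=2$ to $(\sqrt r s_1,\sqrt r s_2)$. The product constraint holds, and the sum is at most $2c_*/r+r^2l^2\bar\delta_l$. This is convex in $r$ and at most $3c_*$ at $r=1$. At $r=1+1/l$ it equals $2c_*\bigl(x+1/(1+x^2)\bigr)$ with $x=l/(l+1)$. That expression increases in $x$ and equals $3c_*$ at $x=1$.
\end{proof}

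To prove Proposition~\ref{prop:upper}(i), use the single value $0$ in each eigendirection with $\lambda_i\le\tau$, at cost $\lambda_i$. For the other $n$ directions put $s_i=\sqrt{\lambda_i/\tau}$, so that $\prod_is_i=k$. If $n\ge2$, use $j_i$ values in direction $i$, as given by Lemma~\ref{lem:round}. If $n=1$, use $s_1=k$ values, and note that $k^2\bar\delta_k\le c_*$. By Lemma~\ref{lem:scalar}, these $n$ directions cost at most $c_*n\tau$ in total. The distortion is therefore at most $c_*F(\tau)$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}(ii)}

We first show that, for every $t>0$ and $K=\lfloor e^{R(t)}\rfloor$,
\begin{equation}\label{eq:double}
D_{2K}(\Sigma)\le F(t)+t\log(1+v(t))+Ct .
\end{equation}
Rescale so that $t=1$, and diagonalize $\Sigma$. Coordinates with $\lambda_i\le1$ are set to zero in every product, and contribute $\lambda_i$ to both sides. We may therefore assume that there are $n$ coordinates, all with $\lambda_i>1$, so that $F=n$. Put $r_i=1/\lambda_i$ and $a_i=1-r_i$, so that $v=\sum_ia_i$. Write $X_i=\sqrt{\lambda_i}\,G_i$ with $G$ standard normal.

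\emph{Step 1: a reserve grid.}
Use $j_i=\lfloor\sqrt{\lambda_i}\rfloor$ values in coordinate $i$, for a total of at most $K$ points. If $\lambda_i<4$, use the value $0$; the squared error is $\lambda_iG_i^2\le G_i^2+4a_iG_i^2$. If $\lambda_i\ge4$, use the scaled set from (F1); the squared error has $L^2$ norm at most $C\lambda_i/j_i^2\le Ca_i$. By Minkowski's inequality, the squared distance $f_0$ from $X$ to the grid satisfies
\begin{equation}\label{eq:reserve}
\bigl\|(f_0-\|G\|^2)^+\bigr\|_{L^2}\le Cv .
\end{equation}
This proves \eqref{eq:double} when $v$ is bounded by an absolute constant. From now on, $v$ exceeds a sufficiently large absolute constant.

\emph{Step 2: typical customers.}
Call $G$ \emph{typical} if each of the sums $\sum a_iG_i^2$, $\sum a_ir_iG_i^2$ and $\sum a_i|G_i|^3$ is within $v^{3/4}$ of its mean. By (F3), their eighth central moments are at most $Cv^4$. Thus $G$ is typical with probability at least $1-Cv^{-2}$.

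Fix a typical value of $G$, and put $\zeta=\frac12\sum a_i(G_i^2-1)$. Let $Y$ have law $Q=\cN(0,\Sigma-I)$, and let $W=\frac12\|X-Y\|^2$. A Gaussian integral gives
\[
\Lambda(s):=-\log\E_Qe^{-sW}=R+\frac12\sum_i\Bigl(\log(r_i+sa_i)+\frac{sG_i^2}{r_i+sa_i}\Bigr).
\]
Hence $\Lambda(1)=R+\frac12\|G\|^2$ and $\Lambda'(1)=\frac12\|G\|^2-\zeta$. Under the tilted law $dQ_s=e^{\Lambda(s)-sW}dQ$, the variables $X_i-Y_i$ are independent normals with means $\sqrt{r_i}\,G_i/(r_i+sa_i)$ and variances $a_i/(r_i+sa_i)$. Under $Q_s$, the variable $W$ has mean $\Lambda'(s)$ and variance
\[
-\Lambda''(s)=\sum_i\Bigl(\frac{a_i^2}{2(r_i+sa_i)^2}+\frac{a_ir_iG_i^2}{(r_i+sa_i)^3}\Bigr).
\]

Let $s\in[\frac12,\frac32]$, so that $r_i+sa_i\in[\frac12,\frac32]$. Since $\sum(a_i^2+a_ir_i)=v$, typicality gives $c_0v\le-\Lambda''(s)\le Cv$ for an absolute $c_0>0$. The third absolute central moments of the summands of $W$ total at most $C\sum a_i(1+|G_i|^3)\le Cv$. The Berry--Esseen error is thus at most $Cv^{-1/2}$. Choosing first a large absolute constant $\ell_0$, and then $v$ large, we obtain
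\begin{equation}\label{eq:window}
Q_s\bigl(\Lambda'(s)-\ell_0\le W\le\Lambda'(s)\bigr)\ge v^{-1/2}.
\end{equation}

\emph{Step 3: the chance that one random product is close.}
For $0\le u\le v^{3/4}$, put
\[
w=\tfrac12\|G\|^2+\tfrac12\log v+u,\qquad z=w-\Lambda'(1)=\zeta+\tfrac12\log v+u .
\]
Since $|z|\le3v^{3/4}\le c_0v/2$, there is $s\in[\frac12,\frac32]$ with $\Lambda'(s)=w$ and $|s-1|\le|z|/(c_0v)$. Concavity of $\Lambda$ gives
\[
sw-\Lambda(s)\ge w-\Lambda(1)+(s-1)z\ge-R+\tfrac12\log v+u-\frac{z^2}{c_0v}.
\]
For large $v$,
\[
\frac{z^2}{c_0v}\le\frac{3(\zeta^2+\frac14\log^2v+u^2)}{c_0v}\le\frac{C\zeta^2}v+1+\frac u2 .
\]
By \eqref{eq:window}, $Q(W\le w)\ge e^{s(w-\ell_0)-\Lambda(s)}v^{-1/2}$. Since $K\ge e^R/2$, we conclude that
\begin{equation}\label{eq:ball}
K\,Q(W\le w)\ge\exp\bigl(u/2-C-C\zeta^2/v\bigr).
\end{equation}

\emph{Step 4: the assortment.}
Draw $Y^1,\dots,Y^K$ from $Q$, independently of each other and of $X$, and put
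\[
\Xi=\tfrac12\min_j\|X-Y^j\|^2-\tfrac12\|G\|^2-\tfrac12\log v .
\]
Using \eqref{eq:ball} and $(1-p)^K\le1/(Kp)$, we have, for typical $G$ and $0\le u\le v^{3/4}$,
\[
\Prob(\Xi>u\mid G)\le\min\bigl\{1,\ \exp(C+C\zeta^2/v-u/2)\bigr\}.
\]
Let $\mathcal E$ be the event that $G$ is typical and $\Xi\le v^{3/4}$. For typical $G$ we have $\zeta^2/v\le v^{1/2}$, so taking $u=v^{3/4}$ shows that $\Prob(\mathcal E^c)\le Cv^{-2}$. Integrating over $u$ gives $\E[\Xi^+;\mathcal E]\le C+C\,\E\zeta^2/v\le C$, because $\E\zeta^2=\frac12\sum a_i^2\le v$.

Offer the random products together with the reserve grid. Use the former on $\mathcal E$ and the latter on $\mathcal E^c$. By \eqref{eq:reserve} and Cauchy--Schwarz, the expected distortion is at most
\[
\E\|G\|^2+\log v+2\,\E[\Xi^+;\mathcal E]+Cv\,\Prob(\mathcal E^c)^{1/2}\le n+\log v+C .
\]
Some realization of the products does at least this well. This proves \eqref{eq:double}.

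\emph{Step 5: exactly $k$ products.}
Return to the original scale. For $k=1$ we have $D_1=\tr\Sigma=F(\tau)$. For $k\ge2$, choose $t\in(\tau,\lambda_{\max}]$ with $R(t)=\log(k/2)$, so that $2K\le k$. The largest eigenvalue alone gives $\log2=R(\tau)-R(t)\ge\frac12\log(t/\tau)$, so $t\le4\tau$. By \eqref{eq:levels}, $F(t)-F(\tau)\le8\tau\log2$ and
\[
t\log(1+v(t))\le\tau\log(1+v(\tau))+(t-\tau)v(t)\le\tau\log(1+v(\tau))+8\tau\log2 .
\]
Substituting into \eqref{eq:double} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Rescale so that $t=1$, diagonalize $\Sigma$, and let $X\sim\cN(0,\Sigma)$. Put $A=\{i:\lambda_i>1\}$, $r_i=\min\{1,1/\lambda_i\}$ and $a_i=1-r_i$. For a product $x\in\R^d$, define the score
\[
S_x=R+\frac12\sum_ir_iX_i^2-\frac12\|X-x\|^2 .
\]
Take an optimal assortment $x_1,\dots,x_k$, let $J$ index the product nearest to $X$, and put $Z=\max_jS_{x_j}$. The maximum is attained at $j=J$. Optimality gives the centroid condition $x_J=\E[X\mid J]$. Since $\sum r_i\lambda_i=F$,
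\[
D_k(\Sigma)=F+2R-2\,\E Z=F+v-N+2(\log k-\E Z).
\]
It therefore suffices to prove that $\E Z\le\log k$ always, and that
\begin{equation}\label{eq:goal}
\E Z\le s_0+C\quad\text{if }N\ge1,\qquad\text{where }s_0=\log k-\tfrac12\log N .
\end{equation}

\emph{Step 1: change of measure.}
Completing the square gives
\[
e^{S_x}\,d\Prob=\exp\Bigl(-\frac12\sum_{i\notin A}(1-\lambda_i)x_i^2\Bigr)\,d\Prob_x\le d\Prob_x .
\]
Here $\Prob_x$ is the law under which $X_i=x_i+\xi_i$ for $i\in A$ and $X_i=\lambda_ix_i+\sqrt{\lambda_i}\,\xi_i$ for $i\notin A$, with independent standard normals $\xi_i$. In particular $\E e^Z\le k$. Hence $\E Z\le\log k$ and $\Prob(Z>s)\le ke^{-s}$.

Put $b_i=r_ix_i$ for $i\in A$ and $b_i=\sqrt{\lambda_i}\,x_i$ otherwise. Under $\Prob_x$,
\[
S_x=\mu_x+\sum_i\Bigl(b_i\xi_i-\frac{a_i}2(\xi_i^2-1)\Bigr),
\]
with variance $V_x=\sum_i(b_i^2+a_i^2/2)$ and mean
\[
\mu_x=R-\frac v2+\frac12\sum_{i\in A}r_ix_i^2+\sum_{i\notin A}\Bigl(\lambda_i-\frac12\Bigr)x_i^2 .
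\]
We have $R-v/2=\log k-N/2$. For $i\in A$, the inequality $\frac12\le a_i^2+r_i^2$ gives $\frac12r_ix_i^2\le a_i^2r_ix_i^2+b_i^2$. Thus
\begin{equation}\label{eq:mean}
\mu_x\le\log k-N/2+V_x+T(x),\qquad T(x):=\sum_ia_i^2r_ix_i^2 .
\end{equation}
Call $x$ \emph{exceptional} if $V_x<N/32$ and $T(x)>N/8$. Assume $N\ge1$ from now on.

\emph{Step 2: products that are not exceptional.}
We claim that each such $x$ satisfies
\begin{equation}\label{eq:tail}
\Prob(S_x>s)\le\E_x[e^{-S_x};\,S_x>s]\le Ce^{-s}N^{-1/2}\qquad(s\ge s_0).
\end{equation}
The first inequality is Step~1. For the second, suppose first that $V_x\ge N/32$. For $|u|\le1$,
\[
|\E_xe^{\mathrm{i}uS_x}|=\prod_i(1+a_i^2u^2)^{-1/4}\exp\Bigl(-\frac{b_i^2u^2}{2(1+a_i^2u^2)}\Bigr)\le e^{-V_xu^2/4}.
\]
By Esseen's inequality, $S_x$ falls in any unit interval with $\Prob_x$-probability at most $CN^{-1/2}$. Summing over the intervals $(s+j,s+j+1]$, $j\ge0$, gives \eqref{eq:tail}.

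Otherwise $V_x<N/32$ and $T(x)\le N/8$. Then \eqref{eq:mean} and $\log N\le N/e$ give
\[
s_0-\mu_x\ge\tfrac{11}{32}N-\tfrac12\log N\ge N/8 .
\]
Chebyshev's inequality yields $\Prob_x(S_x>s)\le2/N$, and \eqref{eq:tail} follows again.

\emph{Step 3: exceptional products are rarely chosen.}
Put $\bar T=\E T(X)=\sum a_i^2$, and note that $\Var T(X)=2\sum a_i^4\le2\bar T$. If any exceptional $x$ exists, then $\bar T\le2V_x<N/16$. The function $x\mapsto\bigl((T(x)-\bar T)^+\bigr)^2$ is convex. Markov's inequality, the centroid condition and Jensen's inequality give
\[
\Prob(x_J\text{ is exceptional})\le\frac{\E\bigl((T(x_J)-\bar T)^+\bigr)^2}{(N/16)^2}\le\frac{\Var T(X)}{(N/16)^2}\le\frac{32}N .
\]

\emph{Step 4.}
A union bound over the other products gives $\Prob(Z>s)\le32/N+Ce^{s_0-s}$ for $s\ge s_0$. Therefore
\[
\E Z\le s_0+\int_{s_0}^{\log k}\Bigl(\frac{32}N+Ce^{s_0-s}\Bigr)ds+\int_{\log k}^\infty ke^{-s}\,ds
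\le s_0+\frac{16\log N}N+C+1 .
\]
This proves \eqref{eq:goal}.\qed

\subsection{Proofs of Lemma~\ref{lem:convex} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
We include the short argument for completeness. Assume $m\ge1$, and let $z_1\ge\dots\ge z_d\ge0$ be the eigenvalues of $\sigma^{-2}\sum_jy_jy_j^\top$. They vanish for $i>h$ and sum to $m/\sigma^2$. By (F4), $\tr f(\Sigma^{-1})\ge\sum_if(p_i+z_i)$. For $i>h$ we have $p_i+z_i=q_i$. For $i\le h$,
\[
f(p_i+z_i)-f(q_i)\ge f'(q_i)(p_i+z_i-q_i)\ge f'(\nu)(p_i+z_i-q_i),
\]
because either $q_i=\nu$, or $q_i=p_i>\nu$ and the last factor is nonnegative. The right sides sum to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $N\mapsto-N+(\log(1+N^+)-C)^+$ is nonincreasing. Combining Proposition~\ref{prop:lower} with \eqref{eq:sums} therefore gives the following statement.
\begin{itemize}
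\item[$(\ast)$] If $\Sigma\succ0$ satisfies \eqref{eq:order}, then for every $t>0$, inequality \eqref{eq:lower} holds with its left side evaluated at $\Sigma$ and its right side evaluated at $\Sigma_m^\wf$.
\end{itemize}
Take $t=\tau$, the hedging level of $\Sigma_m^\wf$. Every such $\Sigma$ then satisfies
\[
D_k(\Sigma)\ge F+\tau\bigl(\log(1+v)-C\bigr)^+ .
\]
On the other hand, Proposition~\ref{prop:upper} gives
\[
D_k(\Sigma_m^\wf)\le\min\bigl\{c_*F,\ F+\tau\log(1+v)+C\tau\bigr\}.
\]
Hence $D_k(\Sigma)\ge F$ and $D_k(\Sigma_m^\wf)-D_k(\Sigma)\le C\tau$, and so
\begin{equation}\label{eq:compare}
D_k(\Sigma_m^\wf)\le\rho\,D_k(\Sigma)\quad\text{whenever $\Sigma$ satisfies \eqref{eq:order}.}
\end{equation}
By Lemma~\ref{lem:convex}, these bounds apply to all of $\cF_m$. This proves (i)--(iii).

For (iv), $k=1$ gives $2L^*=F$. For $d=1$ we have $2L^*/F=k^2\delta_k\to c_*$ by (F1). The last example is from \citet{CH}. Let $k=2$, let the prior be isotropic, and put $\gamma=\sqrt{1-2/\pi}$. Their Proposition~2 states that $D_2(\Sigma)=\tr\Sigma-\frac2\pi\lambda_{\max}(\Sigma)$. For $m\ge d$, water-filling has $\deff=d$ and distortion $d(d-1+\gamma^2)/B_m$. For large $m$, precisions proportional to $(\gamma,1,\dots,1)$ are feasible and give distortion $(d-1+\gamma)^2/B_m$. Therefore
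\[
\frac{L^\wf}{L^*}\ge1+\frac{(d-1)(1-\gamma)^2}{(d-1+\gamma)^2}\ge1+\frac{(1-\gamma)^2}{2d}\ge1+\frac{0.07}d .
\]
For $d=2$, the first of these bounds exceeds $1.06$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:focus}}

Evaluate $\tau,F,v$ at $\Sigma_m^\wf$, and put $x=\tau B_m/d=k^{-2/d}\le1$. Since $\sum_iu_i=d$, Jensen's inequality shows that
\[
\Delta_\chi=\sum_i\chi(xu_i)-d\chi(x)\qquad\text{and}\qquad\Delta_\kappa=\sum_i\kappa(xu_i)-d\kappa(x)
\]
are nonnegative. Proposition~\ref{prop:lower} for $\Sigma$ at level $\tau$, together with \eqref{eq:sums}, gives
\[
D_k(\Sigma)/\tau\ge F/\tau+\Delta_\chi+\Delta_\kappa+\log\bigl(1+(v-\Delta_\kappa)^+\bigr)-C .
\]
By Theorem~\ref{thm:main}(ii), the left side is at most $F/\tau+\log(1+v)+C$. Also, $1+v\le(1+(v-\Delta_\kappa)^+)(1+\Delta_\kappa)$. Hence $\Delta=\Delta_\chi+\Delta_\kappa$ satisfies $\Delta-\log(1+\Delta)\le C$, and so $\Delta\le C$.

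Now $\chi(y)+\kappa(y)\ge1-\log y$ for all $y>0$, with equality for $y\le1$. Thus
\[
\Delta\ge-\sum_i\log u_i=\sum_i(u_i-1-\log u_i).
\]
Each summand is nonnegative, so all $u_i$ lie in a fixed compact subinterval of $(0,\infty)$. On that interval $(u-1)^2\le C(u-1-\log u)$. The remaining claims follow.\qed

\subsection{Proof of Theorem~\ref{thm:subst}}

Write $R=R(t)$ and $v=v(t)$. Suppose that $L^*(m,k)\le\varepsilon=F(t)/2$. Then $(\ast)$ gives $N-v\ge(\log(1+N^+)-C)^+$. In particular $N\ge v$, and so
\[
2\log k-2R=N-v\ge\log(1+v)-C .
\]
This is the bound $k\ge K/C$.

Conversely, let $k\ge K$ and $z=2\log(k/K)$. The hedging level $\tau$ of $\Sigma_m^\wf$ satisfies $\tau\le t$, and $\Delta=R(\tau)-R$ satisfies $2\Delta=\log(1+v)+z$. By \eqref{eq:levels},
\[
F(\tau)\le2\varepsilon-2\tau\Delta,\qquad 1+v(\tau)\le1+v+2\Delta\le(1+v)(2+z).
\]
Proposition~\ref{prop:upper}(ii) now gives
\[
2L^\wf(m,k)\le2\varepsilon+\tau\bigl(\log(2+z)+C-z\bigr).
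\]
This is at most $2\varepsilon$ once $z$ exceeds an absolute constant. Since $K\ge1$, rounding up to an integer gives $k^\wf\le CK$. The inequality $k^*\le k^\wf$ is immediate.

For (ii), substitute $\lambda_i=d/B_m$, $t=2\varepsilon/d$ and $\tau=k^{-2/d}d/B_m$ into part~(i) and Theorem~\ref{thm:main}(ii).\qed

\subsection{Proof of Proposition~\ref{prop:general}}

Fix any policy and history. Define $\Sigma_m$ by \eqref{eq:post} from the realized queries, and define $\widetilde\Sigma_m$ in the same way with $\beta\Sigma_0^{-1}$ in place of $\Sigma_0^{-1}$. The choice of queries depends on $\theta$ only through past answers, so the likelihood is the usual Gaussian one. The posterior potential $U_m$ therefore satisfies
\[
\Sigma_m^{-1}\preceq\nabla^2U_m\preceq\widetilde\Sigma_m^{-1}\preceq\beta\Sigma_m^{-1}.
\]
A $1$-Lipschitz map cannot increase the optimal $k$-point distortion, since it can be applied to the products as well. By (F5), the optimal distortion $D$ of the posterior satisfies
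\[
\max\bigl\{D_k(\Sigma_m)/\beta,\ D_k(\widetilde\Sigma_m)\bigr\}\le D\le D_k(\Sigma_m).
\]
Since $\Sigma_m\in\cF_m$, taking expectations proves (i).

For (ii), note that $\tr(\widetilde\Sigma_m^{-1})=\beta_mB_m$, so $\beta_m\widetilde\Sigma_m$ has total precision $B_m$. As $\Sigma_m^\wf$ is isotropic, Jensen's inequality shows that $\beta_m\widetilde\Sigma_m$ satisfies \eqref{eq:order}. By \eqref{eq:compare}, after every history,
\[
2L_U^\wf\le D_k(\Sigma_m^\wf)\le\rho\beta_mD_k(\widetilde\Sigma_m)\le\rho\beta_mD .
\]
Take expectations and minimize over policies.\qed

\end{document}
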